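# GRAPH SPECTRAL COMPRESSED SENSING BELOW THE LOGARITHMIC SAMPLING THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $M$ uniformly random nodes of a sensor network report a signal whose approximation error by the first $\gamma$ graph Fourier modes decays like $\gamma^{-s}$, with $s>1/2$. General guarantees of an error $O(\gamma^{-s})$ for all such signals at once require an incoherent basis and $M\gtrsim\gamma\ln\gamma$. We give a guarantee for every basis and every $M$. A linear estimator attains this error outside a signal-independent set of nodes whose expected share of the network is $O((\gamma/M)e^{-M/(16\nu)})$, where $\nu\ge\gamma$ measures the coherence. Polling an expected $O(\gamma e^{-M/(16\nu)})$ further nodes extends the error bound to the whole network. On suitable weighted graphs, both bounds are sharp up to the constants in front and in the exponent. For bases with uniformly bounded normalized entries and signals of bounded norm, it follows that random nodes attain the rate $M^{-s}$ in normalized $\ell_q$ for every $q<2$, although a logarithm is unavoidable in general at $q=2$.

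***Index Terms*—** Graph Fourier transform, random sampling, coherence, worst-case recovery, wireless sensor networks.

## 1. INTRODUCTION

A simple way to save energy in a *wireless sensor network* (WSN) with $N$ nodes is to wake $M\ll N$ of them at random and to infer the other readings from the smoothness of the field. Zhu and Rabbat [1] analyzed this scheme for signals that are linearly compressible, with exponent $s$, in the *graph Fourier transform* (GFT) basis. Under a growth condition on the coherence of the basis, their main theorem gives an error of order $\gamma^{-s}\ln\lceil N/\gamma\rceil$ with probability $1-\delta$, provided that $M\gtrsim\gamma\ln(\gamma/\delta)$.

Later work has clarified what happens above this threshold. The stability of least squares is governed by a cumulative form of the coherence [2, 3]. For $s>1/2$, the method of Krieg and Ullrich [4] gives the error $O(\gamma^{-s})$ for all signals at once from $O(\gamma\ln\gamma)$ independent samples, which may be uniform if the basis is bounded; see [5, 6] for recent accounts. Dolbeault, Krieg and Ullrich [7] reach the same error with $O(\gamma)$ nodes, all of which are specially selected. With uniform sampling, neither the logarithm nor the coherence condition can simply be deleted, because a smooth signal may live on a region that receives no sample.

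Much less is known about how large the damage is when these conditions fail. Krieg and Sonnleitner [8] show that random points are optimal in weaker norms for Sobolev spaces on convex domains, using the geometry of the domain. The logarithm also disappears from lower bounds on Gram matrices under moment conditions on all linear combinations of the basis vectors [9, 10].

Without such structure, the leave-one-out argument of Forster and Warmuth [11] treats one fixed signal. Vapnik–Chervonenkis bounds [12] treat exactly bandlimited signals, outside a fraction $O((\gamma/M)\ln(M/\gamma))$ of the nodes that depends on the signal. Closest to our work, Cohen et al. [13] show that a uniform sample controls a $\gamma$-dimensional space outside a fixed fraction $O(\gamma\ln\gamma/M)$ of the coordinates. This again says nothing below the logarithmic threshold.

We make two contributions, both for $s>1/2$. First, we bound the expected size of the region on which recovery fails, and the expected number of extra nodes that repair it, for every basis and every $M$. The bounds contain no logarithm, decay exponentially in the ratio of $M$ to the coherence, and are sharp in the worst case over weighted graphs. In particular, on every graph, $O(\gamma)$ random nodes recover all compressible signals outside a set that contains on average 1% of the nodes.

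Second, we deduce that for every bounded basis the logarithmic loss vanishes in $\ell_q$ for all $q<2$. To our knowledge, neither result was known for general bases.

Section 2 states the recovery theorem and its converse, and Section 3 draws the consequences for WSNs. The proofs are in Section 4, and Section 5 concludes.

## 2. RECOVERY FROM ANY NUMBER OF RANDOM NODES

### 2.1. The Graph Fourier Transform and Compressible Signals

Let $V$ be the node set of a possibly weighted graph, with $|V|=N$. Let $U=[u_1,\dots,u_N]$ be an orthonormal eigenbasis of its Laplacian, ordered by increasing eigenvalue. Our upper bounds use only the orthonormality of $U$. For $x\in\mathbb R^V$, write $x_k=\sum_{i\le k}\langle x,u_i\rangle u_i$, and let $x|_E$ be the restriction of $x$ to $E\subseteq V$.

**Definition 1.** For $s,S>0$, the class of $s$-linearly-compressible signals is
$$\mathbb L_s(S)=\{x\in\mathbb R^V:\ \|x-x_k\|_2\le Sk^{-s}\ \text{ for }1\le k\le N\}.$$

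This is the form in which the class is used in [1, Theorem 2.1 and Section 3.3]. Let $T_j$ be the $j$th block of $\gamma$ consecutive frequencies, and put $\mu(T_j)=\sqrt N\max_{k\in T_j}\|u_k\|_\infty$. In this normalization, the coherence hypothesis of [1] reads $\mu(T_j)=O(j^{s-1})$. We summarize the coherence by one number, on which we place no condition.

**Definition 2.** Fix $r>1/2$. For an integer $1\le\gamma\le N$, the *tail seminorm* and the *damped coherence* are given by
$$|x|_\gamma^2=\sum_{k>\gamma}\Big(\frac k\gamma\Big)^{2r}\langle x,u_k\rangle^2,\qquad
\nu_\gamma=N\max_{v\in V}\sum_{k=1}^N\min\Big\{1,\Big(\frac\gamma k\Big)^{2r}\Big\}u_k(v)^2 .$$

We always have $\gamma\le\nu_\gamma\le N$. Comparison with an integral gives
$$\sum_{k=1}^N\min\{1,(\gamma/k)^{2r}\}\le c_r\gamma,\qquad c_r=\frac{2r}{2r-1}. \tag{1}$$

### 2.2. Recovery via the Graph Fourier Transform Basis

Given the readings on $\Omega\subseteq V$, let $\hat x^\Omega$ minimize $|z|_\gamma$ subject to $z|_\Omega=x|_\Omega$, with ties broken by least Euclidean norm. This estimator is linear and does not use $s$ or $S$. Like the oracle estimator of [1], it leaves the first $\gamma$ coefficients free. It penalizes the remaining coefficients, whereas the oracle estimator sets them to zero.

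**Theorem 2.1.** *Let $s>r>1/2$ and $1\le\gamma,M\le N$, and let $\Omega$ be a uniformly random set of $M$ nodes. Put*
$$\Delta=c_r\gamma\, e^{-M/(16\nu_\gamma)},\qquad C_1=2^r(1-4^{r-s})^{-1/2}.$$
*There are node sets $B$ and $R$, determined by $\Omega$, $U$, $\gamma$ and $r$, with the following properties. The error bounds hold for every $\Omega$, every $S>0$ and every $x\in\mathbb L_s(S)$.*

*(i) Outside $B$, the random nodes suffice:*
$$\|(x-\hat x^\Omega)|_{V\setminus B}\|_2\le4C_1S\gamma^{-s},\qquad \frac{\mathbb E|B|}{N}\le\frac{18\Delta}{M}.$$

*(ii) Adding $R$ gives recovery on the whole graph: for an absolute constant $C_0$,*
$$\|x-\hat x^{\Omega\cup R}\|_2\le5C_1S\gamma^{-s},\qquad \mathbb E|R|\le C_0\Delta.$$

*(iii) Both sets are empty with probability at least $1-8\Delta$.*

We call $B$ the *blind set* and $R$ the *repair set*. The best known guarantees are the two ends of part (ii). For $M\gtrsim\nu_\gamma\ln(\gamma/\delta)$, no repair is needed with probability $1-\delta$, which is a bound of the type in [4]. For $M\lesssim\nu_\gamma$, the repair set has $O(\gamma)$ nodes, which is the theorem of [7]; we use that theorem in the proof of (ii). The new statements are part (i) and the exponential decay in (ii) between the two ends.

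Neither bound can be improved by changing the estimator.

**Theorem 2.2.** *Let $s>r>1/2$ and $C_2\ge1$. There is $C=C(r,s,C_2)$ such that, whenever $M\ge\gamma\ge C$ and $\nu\ge C\gamma$, some weighted graph with $\nu_\gamma\le\nu$ has the following property. For any estimator, a set $B$ or $R$ that is determined by $\Omega$ and guarantees the error $C_2S\gamma^{-s}$ in the sense of (i) or (ii), respectively, satisfies*
$$\frac{\mathbb E|B|}N\ge\frac{\gamma}{CM}e^{-CM/\nu},\qquad \mathbb E|R|\ge\frac\gamma Ce^{-CM/\nu}.$$

## 3. APPLICATION TO WIRELESS SENSOR NETWORKS

In this section $\beta,\delta\in(0,1)$, and $B$ and $R$ are the sets of Theorem 2.1.

### 3.1. Networks with Moderate Coherence

**Corollary 3.1.** *Suppose that $\mu(T_j)\le\mu j^\alpha$ for all $j$, where $0\le\alpha<s-1/2$, and choose $r\in(\alpha+1/2,s)$. There is $C=C(\mu,\alpha,r)$ such that:*

*(a) if $M\ge C\gamma\ln(2/\beta)$, then $\mathbb E|B|\le\beta N$ and $\mathbb E|R|\le\beta\gamma$;*

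*(b) if $M\ge C\gamma\ln(2\gamma/\delta)$, then with probability at least $1-\delta$, every $x\in\mathbb L_s(S)$ satisfies $\|x-\hat x^\Omega\|_2\le4C_1S\gamma^{-s}$.*

Part (b) is the guarantee of [1], obtained for our estimator and for all signals at once. It has no factor $\ln\lceil N/\gamma\rceil$ and allows faster growth of the coherence. The excluded range $s\le1/2$ is degenerate in [1]: since $\mu(T_j)\ge1$, the hypothesis there forces $N=O(\gamma)$. Part (a) shows that the factor $\ln\gamma$ in the sample size is spent only on the last few nodes.

### 3.2. Networks with Arbitrary Topology

**Corollary 3.2.** *Let $s>r>1/2$. There is $C=C(r)$ such that, on every graph, $M\ge C\beta^{-1}\gamma\ln(2/\delta)$ implies $|B|\le\beta N$ with probability at least $1-\delta$.*

The sensors therefore need no spectral information to decide when to wake. The fusion center can also tell where its estimate is reliable, since the proof obtains a blind set from a semidefinite program that does not involve the readings.

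### 3.3. Transmissions and Distortion

To express the distortion in terms of the number $M$ of transmissions, put $\|f\|_{(q)}=N^{1/2-1/q}\|f\|_q$. This quantity is nondecreasing in $q$ and equals $\|f\|_2$ at $q=2$. Let $\mathcal K=\{x\in\mathbb L_s(S):\|x\|_2\le S\}$, and let the fusion center return any $\tilde x\in\mathcal K$ that agrees with the readings. Its worst-case distortion is at most
$$\mathcal D_q(\Omega)=\sup\{\|x-\tilde x\|_{(q)}:\ x,\tilde x\in\mathcal K,\ x|_\Omega=\tilde x|_\Omega\}.$$

**Corollary 3.3.** *Let $s>r>1/2$ and $0<q<2$. Assume either*

*(a) $\nu_\gamma\le\mu\gamma$ for all $\gamma\le M$, or*

*(b) $q<2/(2s+1)$, with no condition on the graph.*

*Then $(\mathbb E\,\mathcal D_q(\Omega)^q)^{1/q}\le CSM^{-s}$, where $C$ depends only on $q,r,s$ and, in case (a), on $\mu$.*

By (1), case (a) covers every basis with entries $O(N^{-1/2})$. Section 4.5 shows that, in general, the order $M^{-s}$ is optimal, case (a) fails at $q=2$, and case (b) fails for $q>2/(2s+1)$.

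## 4. PROOFS

Throughout, $X_1,X_2,\dots$ are independent uniform nodes, and $\preceq$ is the positive semidefinite order.

### 4.1. A Lower Bound for Random Gram Matrices

Let the vectors $\phi_v\in\mathbb R^p$, $v\in V$, satisfy $N^{-1}\sum_v\phi_v\phi_v^T=I$. Fix $m>0$. For $w\in[0,1]^V$ and $G\succeq0$, define
$$A_n=\sum_{j\le n}\phi_{X_j}\phi_{X_j}^T,\qquad \Sigma_w=\frac1N\sum_vw_v\phi_v\phi_v^T,\qquad \ell(w)=\frac1N\sum_v(1-w_v),$$
$$\Lambda(G)=\min\{\ell(w):\ w\in[0,1]^V,\ m\Sigma_w\preceq G\}. \tag{2}$$
Thus $\Lambda(G)$ is the least mass of nodes that must be discarded for $G$ to dominate $m$ times the Gram matrix of the rest.

The next lemma is the main step. It combines a barrier, in the spirit of [14, 9], with the exchangeability argument used for leverage scores in [11, 13]. The weights are chosen by maximizing a potential that is symmetric in the samples, which makes the two ideas compatible.

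**Lemma 4.1.** *Let $F\succeq0$ be deterministic and let $n\ge0$.*

*(a) If $m<n+1$, then*
$$\mathbb E\Lambda(F+A_n)\le\frac{\operatorname{tr}\,[(I+F/(n+1))^{-1}]}{n+1-m}.$$

*(b) Let $P\succeq0$ be deterministic, with $F+P-mI\succ0$ and $\phi_v^T(F+P-mI)^{-1}\phi_v\le\kappa<1$ for all $v$. Put $c=(1-\kappa)/(1+\kappa)$. If $m<c(n+1)$, then*
$$\mathbb E\Lambda(F+A_n)\le\frac{\operatorname{rank}P}{c(n+1)-m}.$$

*Proof.* Compactness of $[0,1]^V$ gives $\Lambda(G)\le\liminf_{\epsilon\downarrow0}\Lambda(G+\epsilon I)$. Replacing $F$ by $F+\epsilon I$ preserves the hypotheses and does not increase the bounds. We may therefore assume $F\succ0$.

We prove both parts together. For part (a), delete the term containing $P$ from the potential below, read every inverse $(Q+P)^{-1}$ as $0$, and put $\kappa=0$ and $c=1$.

*Step 1: the weights.* For $k\ge0$, let $Q_k(w)=F+A_k-m\Sigma_w$. On the nonempty set of $w\in(0,1]^V$ with $Q_k(w)\succ0$, define
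$$\Psi_k(w)=\ln\det Q_k(w)-\ln\det(Q_k(w)+P)+\frac mN\sum_v(\ln w_v-w_v).$$
In part (b) we have $Q_k(w)+P\succeq F+P-mI\succ0$. Each term is therefore bounded above, and $\Psi_k\to-\infty$ when some $w_v$ or $\det Q_k(w)$ tends to zero. Hence a maximizer exists. Fix one, $w^k$, that depends on the samples only through $A_k$, and put
$$Q_k=Q_k(w^k),\qquad Z_k=Q_k^{-1}-(Q_k+P)^{-1}\succeq0,\qquad z_k(v)=\phi_v^TZ_k\phi_v .$$

The partial derivative of $\Psi_k$ in $w_v$ at $w^k$ is $\frac mN(1/w^k_v-1-z_k(v))$. It vanishes if $w_v^k<1$. If $w_v^k=1$, it is nonnegative by maximality and equals $-\frac mNz_k(v)\le0$, so it vanishes again. Consequently
$$1-w^k_v=w^k_vz_k(v)=\frac{z_k(v)}{1+z_k(v)}. \tag{3}$$
Write $\beta_k=\mathbb E\,\ell(w^k)\in[0,1]$.

*Step 2: a trace identity.* Let $k\ge1$. Multiply $A_k=m\Sigma_{w^k}+Q_k-F$ by $Z_k$ and take traces. By (3),
$$\sum_{j\le k}z_k(X_j)=m\,\ell(w^k)+\operatorname{tr}[(Q_k-F)Z_k].$$
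In part (a), the last term is $p-\operatorname{tr}[FQ_k^{-1}]\le p-\operatorname{tr}[F(F+A_k)^{-1}]$. Matrix inversion is operator convex and $\mathbb EA_k=kI$, so the mean of this term is at most $d_k:=\operatorname{tr}[(I+F/k)^{-1}]$. In part (b), the last term is at most
$$\operatorname{tr}[Q_kZ_k]=\operatorname{tr}[P(Q_k+P)^{-1}]\le d_k:=\operatorname{rank}P.$$
Since $z_k$ is symmetric in $X_1,\dots,X_k$, both cases give
$$k\,\mathbb E z_k(X_k)\le m\beta_k+d_k. \tag{4}$$

*Step 3: the effect of one sample.* Put $\phi=\phi_{X_k}$ and
$$a=\phi^TQ_{k-1}^{-1}\phi,\qquad b=\phi^T(Q_{k-1}+P)^{-1}\phi,$$
$$a'=\phi^TQ_k^{-1}\phi,\qquad b'=\phi^T(Q_k+P)^{-1}\phi.$$
Then $0\le b,b'\le\kappa$, while $a-b=z_{k-1}(X_k)$ and $a'-b'=z_k(X_k)$.

Suppose first that $a'<1$. Then $Q_k-\phi\phi^T\succ0$, so $w^k$ lies in the domain of $\Psi_{k-1}$. Also $w^{k-1}$ lies in the domain of $\Psi_k$. The matrix determinant lemma and the maximality of $w^{k-1}$ and $w^k$ give
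$$\ln\frac{1+a}{1+b}=\Psi_k(w^{k-1})-\Psi_{k-1}(w^{k-1})\le\Psi_k(w^k)-\Psi_{k-1}(w^k)=\ln\frac{1-b'}{1-a'}.$$
Rearranging,
$$\frac{a'-b'}{1-b'}\ge\frac{a-b}{1+a}.$$
This inequality also holds when $a'\ge1$, because its left side is then at least $1$. Since $1+a\le(1+\kappa)(1+a-b)$, we obtain
$$z_k(X_k)\ge c\,\frac{z_{k-1}(X_k)}{1+z_{k-1}(X_k)}.$$
The node $X_k$ is independent of $z_{k-1}$, so (3) yields $\mathbb Ez_k(X_k)\ge c\beta_{k-1}$.

*Step 4: conclusion.* Together with (4), this gives $c\beta_{k-1}\le(m\beta_k+d_k)/k$. The sequence $d_k/k$ is nonincreasing. Thus $\beta^*=\sup_{k\ge n}\beta_k\le1$ satisfies
$$c\beta^*\le\frac{m\beta^*+d_{n+1}}{n+1}.$$
Solving for $\beta^*$ and using $\mathbb E\Lambda(F+A_n)\le\beta_n\le\beta^*$ proves both parts. ∎

To see the strength of part (a), take $F=0$, $p\le n$ and $m=n+1-\sqrt{p(n+1)}$. The weights $mw_v$ then have expected average at least $(\sqrt{n+1}-\sqrt p)^2$. This agrees asymptotically with the smallest eigenvalue of a Gaussian Gram matrix [15], although we have assumed nothing beyond isotropy.

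### 4.2. Counting the Poorly Sampled Directions

From now on, $\phi_v=\sqrt N(u_1(v),\dots,u_N(v))^T$ and $\nu=\nu_\gamma$. Let $H$ be diagonal, with $H_{kk}=0$ for $k\le\gamma$ and $H_{kk}=(k/\gamma)^{2r}$ for $k>\gamma$. Put $D=(I+H)^{-1}$, $d=\operatorname{tr}D$ and $\psi_v=D^{1/2}\phi_v$. Then $d\le c_r\gamma$ by (1), and $\|\psi_v\|_2^2\le\nu$. For $n\ge1$, define
$$Y=D-\frac1n\sum_{j\le n}\psi_{X_j}\psi_{X_j}^T.$$
Since $I-D=D^{1/2}HD^{1/2}$, we have
$$I-Y=D^{1/2}(H+A_n/n)D^{1/2}\succeq0. \tag{5}$$

The next lemma is the intrinsic-dimension argument of [17, 18], read as a bound on the number of large eigenvalues.

**Lemma 4.2.** *Let $K$ be the number of eigenvalues of $Y$ that exceed $1/2$. If $\tau:=n/(8\nu)\ge2$, then $\mathbb EK\le de^{-\tau}$.*

*Proof.* Independent random symmetric matrices $W_j$ satisfy [16, Lemma 3.4]
$$\mathbb E\operatorname{tr}\exp\Big(\sum_jW_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\ln\mathbb Ee^{W_j}\Big).$$
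Let $t=1/(2\nu)$. We have $e^{-t\psi_v\psi_v^T}\preceq I-(t-t^2\nu/2)\psi_v\psi_v^T$, and hence
$$\ln\mathbb Ee^{-t\psi_{X_j}\psi_{X_j}^T}\preceq-(t-t^2\nu/2)D.$$
Apply the quoted inequality to the deterministic matrix $tnD$ and the matrices $-t\psi_{X_j}\psi_{X_j}^T$. Since $tn=4\tau$ and the trace exponential is monotone, we get $\mathbb E\operatorname{tr}e^{4\tau Y}\le\operatorname{tr}e^{\tau D}$.

The function $e^y-1-y$ is nonnegative, and it increases for $y\ge0$. Using $\mathbb EY=0$ and $0\preceq D\preceq I$, we obtain
$$(e^{2\tau}-1-2\tau)\,\mathbb EK\le\mathbb E\operatorname{tr}(e^{4\tau Y}-I-4\tau Y)\le\operatorname{tr}(e^{\tau D}-I)\le d(e^\tau-1).$$
For $\tau\ge2$ we have $e^\tau\ge1+2\tau$, so the factor on the left is at least $e^\tau(e^\tau-1)$. ∎

### 4.3. Proof of Theorem 2.1

For part (ii) we use [7, Theorem 1], applied to counting measure and the kernel $\Gamma\Gamma^T$. It provides an absolute constant $c_0$ with the following property. For every matrix $\Gamma$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and every integer $k\ge1$, there is a set $R$ of at most $c_0k$ row indices such that $\|\Gamma y\|_2^2\le k^{-1}\|y\|_2^2\sum_{i>k}\sigma_i^2$ whenever $\Gamma y$ vanishes on $R$.

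It follows that, for any subspace $\mathcal W$ of dimension at most $k$, there is a set $R$ with $|R|\le c_0k$ and
$$g\in\Gamma y+\mathcal W,\quad g|_R=0\quad\Longrightarrow\quad\|g\|_2^2\le\frac{\|\Gamma\|_F^2}{k}\|y\|_2^2. \tag{6}$$
Indeed, append to $\Gamma$ a basis of $\mathcal W$ multiplied by $t$. By the Eckart–Young theorem, the enlarged matrix has $\sum_{i>k}\sigma_i^2\le\|\Gamma\|_F^2$. Now let $t\to\infty$ along a sequence on which $R$ is constant.

*Reduction.* Call a blind set $B$, or a repair set $R$, *admissible* for $\Omega$ if, respectively,
$$\|f|_{V\setminus B}\|_2\le4|f|_\gamma\quad\text{whenever }f|_\Omega=0, \tag{7}$$
$$\|f\|_2\le5|f|_\gamma\quad\text{whenever }f|_{\Omega\cup R}=0. \tag{8}$$
The set $V$ is admissible in both senses. The sets in the theorem are admissible sets of least size. If the empty set satisfies (7), it also satisfies (8).

The estimate is orthogonal, for the bilinear form of $|\cdot|_\gamma$, to every signal that vanishes on the observed nodes. Its error $f$ therefore vanishes on those nodes and has $|f|_\gamma\le|x|_\gamma$. For $x\in\mathbb L_s(S)$, summing over the ranges $2^j\gamma<k\le2^{j+1}\gamma$ gives
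$$|x|_\gamma^2\le\sum_{j\ge0}4^{r(j+1)}S^2(2^j\gamma)^{-2s}=C_1^2S^2\gamma^{-2s}. \tag{9}$$
This proves both error bounds. It remains to construct small admissible sets, and for this we may use auxiliary randomness.

*Construction.* Generate $\Omega$ by drawing $X_1,\dots,X_M$ and adding uniformly random new nodes until there are $M$ distinct ones. By symmetry, $\Omega$ is uniform. Take $m=M/8$, let $w$ attain $\Lambda(MH+A_M)$ in (2), and put
$$B=\{v:w_v<1/2\}.$$
Then $|B|\le2N\ell(w)$. Evaluating $m\Sigma_w\preceq MH+A_M$ at the vector $U^Tf$ shows that every signal $f$ satisfies
$$\|f|_{V\setminus B}\|_2^2\le2\sum_vw_vf(v)^2\le16\Big(|f|_\gamma^2+\frac NM\sum_{j\le M}f(X_j)^2\Big).$$
Hence $B$ is admissible.

*Case 1: $M<32\nu$.* Here $c_r\gamma\le e^2\Delta$, so $8\Delta>1$ and (iii) is trivial. Lemma 4.1(a), with $F=MH$, gives
$$\frac{\mathbb E|B|}N\le\frac{2(1+1/M)d}{M+1-M/8}\le\frac{16d}{7M}\le\frac{18\Delta}M.$$
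For (ii), apply (6) with $\mathcal W=\operatorname{span}(u_1,\dots,u_\gamma)$ and $k=\lceil c_r\gamma\rceil\le15\Delta$. Let $\Gamma$ have the columns $(\gamma/i)^ru_i$, $i>\gamma$. Then $\|\Gamma\|_F^2\le k$ by (1), so $\|f\|_2\le|f|_\gamma$ whenever $f|_R=0$. Moreover, $|R|\le15c_0\Delta$.

*Case 2: $M\ge32\nu$.* Form $Y$ and $K$ from the first $n=\lceil M/2\rceil$ draws. Lemma 4.2 gives $\mathbb EK\le\Delta$. Condition on these draws, let $\Pi$ be the spectral projector of $Y$ for the eigenvalues above $1/2$, and put
$$F=MH+A_n,\qquad P=\tfrac n2D^{-1/2}\Pi D^{-1/2}.$$
Then $\operatorname{rank}P=K$. By (5), we have $F\succeq nD^{-1/2}(I-Y)D^{-1/2}$ and $I-Y+\Pi/2\succeq I/2$. Since $D^{-1}\succeq I$,
$$F+P-mI\succeq\tfrac n2D^{-1}-\tfrac M8I\succeq\tfrac M8D^{-1}. \tag{10}$$
Hence $\phi_v^T(F+P-mI)^{-1}\phi_v\le8\nu/M\le1/4$ for all $v$.

Apply Lemma 4.1(b), with $\kappa=1/4$ and $c=3/5$, to the remaining $\lfloor M/2\rfloor$ draws. Its denominator is at least $3M/10-M/8>M/6$. Averaging over the first $n$ draws gives
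$$\frac{\mathbb E|B|}N\le\frac{12\,\mathbb EK}M\le\frac{12\Delta}M,$$
which proves (i).

If $K=0$, then $P=0$, and (10) shows that $w\equiv1$. Thus $B$ is nonempty with probability at most $\mathbb EK\le\Delta$, which proves (iii).

For (ii), take $R=\emptyset$ if $B=\emptyset$. Otherwise $K\ge1$. Let $\Gamma$ consist of the rows of $UD^{1/2}$ indexed by $B$, so that $\|\Gamma\|_F^2\le\nu|B|/N$. Let $\mathcal W$ be the range of $\Gamma\Pi$, and choose $R$ by (6) with
$$k=K+\lfloor\nu|B|/N\rfloor\ge\max\{\dim\mathcal W,\ \|\Gamma\|_F^2\}.$$
Suppose that $f$ vanishes on $\Omega\cup R$, and put $y=D^{-1/2}U^Tf$. By (5),
$$|f|_\gamma^2=y^T(I-Y)y\ge\tfrac12\|(I-\Pi)y\|_2^2.$$
Since $f|_B=\Gamma y\in\Gamma(I-\Pi)y+\mathcal W$, (6) gives $\|f|_B\|_2^2\le2|f|_\gamma^2$. Together with (7), this yields $\|f\|_2^2\le18|f|_\gamma^2$, so $R$ is admissible. Finally,
$$\mathbb E|R|\le c_0(\Delta+12\nu\Delta/M)\le2c_0\Delta.$$
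The theorem follows with $C_0=15c_0$. ∎

### 4.4. Proofs of the Corollaries

*Proof of Corollary 3.1.* Summing over the blocks $T_j$ gives
$$\nu_\gamma\le\mu^2\gamma\Big(1+\sum_{j\ge2}j^{2\alpha}(j-1)^{-2r}\Big).$$
The series converges because $2r-2\alpha>1$. Thus $\Delta\le c_r\gamma e^{-M/(C'\gamma)}$ for some $C'=C'(\mu,\alpha,r)$, and both parts follow from Theorem 2.1. ∎

*Proof of Corollary 3.2.* Put $t=\lceil\log_2(1/\delta)\rceil$. Generate $\Omega$ by taking the union of $t$ independent uniform sets of size $\lfloor M/t\rfloor$ and padding it at random. For $C$ large enough, Theorem 2.1(i) and Markov's inequality show that each of these sets has an admissible blind set of size at most $\beta N$ with probability at least $1/2$. Such a set remains admissible for $\Omega$. All $t$ trials fail with probability at most $2^{-t}\le\delta$. ∎

*Proof of Corollary 3.3.* Let $J=\lfloor\log_2M\rfloor$, and let $B_j$ be the blind set for $\gamma=2^j$, $0\le j\le J$. A difference $f=x-\tilde x$ vanishes on $\Omega$, lies in $\mathbb L_s(2S)$ and has $\|f\|_2\le2S$. By (7) and (9),
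$$\|f|_{V\setminus B_j}\|_2\le8C_1S2^{-js}.$$

Put $\eta=1-q/2$. By Hölder's inequality, a node set $E$ contributes at most $\|f|_E\|_2^q(|E|/N)^\eta$ to $\|f\|_{(q)}^q$. The sets $V\setminus B_J$, $B_0$ and $B_j\setminus B_{j-1}$, $1\le j\le J$, cover $V$. Hence
$$\mathcal D_q(\Omega)^q\le CS^q\Big(M^{-sq}+\sum_{j=0}^J2^{-jsq}(|B_j|/N)^\eta\Big).$$
Write $t_j=M/2^j\ge1$. Jensen's inequality and Theorem 2.1(i) give
$$\mathbb E\,\mathcal D_q(\Omega)^q\le CS^qM^{-sq}\Big(1+\sum_{j=0}^Jt_j^{\,sq-\eta}e^{-\eta M/(16\nu_{2^j})}\Big).$$
The $t_j$ form a geometric progression. In case (a), the exponential is at most $e^{-\eta t_j/(16\mu)}$. In case (b), $sq-\eta<0$. In both cases the sum is bounded independently of $M$ and $N$. ∎

### 4.5. Lower Bounds

We adapt the familiar coupon-collector example. Let $1/\rho$ and $N$ be powers of two, with $N$ large, and fix a set $V_0$ of $\rho N$ nodes. Let $\chi_1,\dots,\chi_{\rho N}$ be the normalized Walsh functions on $V_0$ in Paley order, extended by zero. For each power of two $n\le\rho N$, the first $n$ of them span the indicators of a partition of $V_0$ into $n$ equal *cells*.

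If $\rho=1$, let $u_k=\chi_k$. Otherwise let $u_1=N^{-1/2}\mathbf 1$, and let $u_2$ be a unit vector in $\operatorname{span}(\mathbf 1,\chi_1)$ orthogonal to $u_1$. Continue with $\chi_2,\dots,\chi_{\rho N}$, and complete to an orthonormal basis. In either case the matrix
$$NI-\mathbf 1\mathbf 1^T+\frac1{2N}\sum_k(k-1)u_ku_k^T$$
has zero row sums and negative off-diagonal entries. It is therefore the Laplacian of a weighted graph, and $U$ is its ordered eigenbasis.

The first $\rho N$ basis vectors satisfy $Nu_k(v)^2\le1/\rho$. For $N$ large enough,
$$\nu_\gamma\le\frac{c_r\gamma}\rho+N\Big(\frac\gamma{\rho N}\Big)^{2r}\le\frac{2c_r\gamma}\rho. \tag{11}$$

If $E$ is a nonempty union of cells that contain no observed node, the two signals
$$\pm x_E,\qquad x_E=S(2n)^{-s}|E|^{-1/2}\mathbf 1_E, \tag{12}$$
produce the same readings. They lie in the span of the first $2n$ basis vectors and have norm $S(2n)^{-s}$, so they belong to $\mathcal K$.

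*Proof of Theorem 2.2.* Here $\nu$ is the parameter in that theorem. Let $\rho\le1$ be the smallest power of two that is at least $\max\{2c_r\gamma/\nu,\ \gamma/M\}$. Then $\nu_\gamma\le\nu$ by (11). Let $n$ be the largest power of two with $2n\le\gamma(2C_2)^{-1/s}$. For $C$ large enough, $n\ge2$. The signals (12) have norm at least $2C_2S\gamma^{-s}$.

As $N\to\infty$, the probability $\pi$ that $\Omega$ misses a given cell tends to $(1-\rho/n)^M\ge e^{-2M\rho/n}$. We have $\rho\le2(2c_r\gamma/\nu+\gamma/M)$ and $n>\gamma(2C_2)^{-1/s}/4$. Hence, for large $N$,
$$\pi\ge\frac1{C'}e^{-C'M/\nu},\qquad C'=C'(r,s,C_2).$$

Let $E$ be a missed cell. The guarantee (i) for $\pm x_E$ and the triangle inequality give $\|x_E|_{V\setminus B}\|_2\le\|x_E\|_2/2$. Thus $B$ contains at least three quarters of $E$, and $\mathbb E|B|\ge\frac34\rho N\pi\ge\frac34(\gamma/M)N\pi$. In the same way, the guarantee (ii) forces $R$ to meet every missed cell, so $\mathbb E|R|\ge n\pi$. ∎

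*Sharpness of Corollary 3.3.* On one of the signals (12), every estimator has error at least a constant depending on $q$ times
$$\|x_E\|_{(q)}=S(2n)^{-s}(|E|/N)^{1/q-1/2}.$$
Three choices of parameters, with $N$ large in terms of $M$, prove the claims of Section 3.3.

1. Take $\rho=1$ and $2M\le n<4M$. Any $M$ nodes miss at least half of the cells, so the error is at least of order $SM^{-s}$.

2. Take $\rho=1$ and $2M/\ln M\le n<4M/\ln M$. By the coupon-collector theorem, some cell is missed with probability tending to one as $M\to\infty$. The $\ell_2$ error is then at least of order $S(\ln M/M)^s$, although all entries of $U$ are $\pm N^{-1/2}$.

3. Take $n=1$ and $1/(4M)<\rho\le1/(2M)$. The single cell is missed with probability at least $1/2$. The error is then at least of order $SM^{1/2-1/q}$, which decays more slowly than $M^{-s}$ when $q>2/(2s+1)$.

## 5. CONCLUSION

For linearly compressible signals with $s>1/2$, uniform node sampling remains reliable on most of the network when the basis is coherent or the sample size is only a large multiple of $\gamma$. The failures of all signals are confined to one blind set. We have determined its expected size, and the expected cost of repairing it, up to constants in front and in the exponent, in the worst case over weighted graphs. For bounded bases, the logarithmic loss of random sampling disappears in $\ell_q$ for every $q<2$.

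The blind set comes from a semidefinite program, whereas our proof establishes only the existence of the repair set. We have not shown that the truncated least-squares estimator of [1] satisfies the same bounds below the threshold.

## 6. REFERENCES

[1] X. Zhu and M. Rabbat, "Graph spectral compressed sensing for sensor networks," in *Proc. IEEE ICASSP*, 2012.

[2] A. Cohen, M. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, 2013.

[3] G. Puy, N. Tremblay, R. Gribonval, and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," *Appl. Comput. Harmon. Anal.*, vol. 44, 2018.

[4] D. Krieg and M. Ullrich, "Function values are enough for $L_2$-approximation: Part II," *J. Complexity*, vol. 66, 2021.

[5] D. Krieg and M. Ullrich, "Approximation of functions: Optimal sampling and complexity," arXiv:2602.02066, 2026.

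[6] B. Adcock, S. Brugiapaglia, and A. Gupta, "The devil in the (de)tails: An improved recovery guarantee for sparse approximation," arXiv:2606.26459, 2026.

[7] M. Dolbeault, D. Krieg, and M. Ullrich, "A sharp upper bound for sampling numbers in $L_2$," *Appl. Comput. Harmon. Anal.*, vol. 63, 2023.

[8] D. Krieg and M. Sonnleitner, "Random points are optimal for the approximation of Sobolev functions," *IMA J. Numer. Anal.*, vol. 44, 2024.

[9] N. Srivastava and R. Vershynin, "Covariance estimation for distributions with $2+\varepsilon$ moments," *Ann. Probab.*, vol. 41, 2013.

[10] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, vol. 166, 2016.

[11] J. Forster and M. Warmuth, "Relative expected instantaneous loss bounds," *J. Comput. System Sci.*, vol. 64, 2002.

[12] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

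[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[14] J. Batson, D. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[15] Z. D. Bai and Y. Q. Yin, "Limit of the smallest eigenvalue of a large dimensional sample covariance matrix," *Ann. Probab.*, vol. 21, 1993.

[16] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[17] D. Hsu, S. Kakade, and T. Zhang, "Tail inequalities for sums of random matrices that depend on the intrinsic dimension," *Electron. Commun. Probab.*, vol. 17, 2012.

[18] S. Minsker, "On some extensions of Bernstein's inequality for self-adjoint operators," *Statist. Probab. Lett.*, vol. 127, 2017.
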